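# The Dictionary Learned by Kernel LMS with ℓ₁ Pruning: Global Near-Optimality and a Critical Dimension at Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel adaptive filters control their order by inserting input samples into a dictionary and discarding obsolete ones. The available analysis of the kernel least-mean-square algorithm with $\ell_1$ pruning holds this dictionary fixed, so it does not tell which dictionary is learned or how large it is. We analyze the complete algorithm of Gao, Chen, Richard and Huang, with its insertions and removals. We assume a Gaussian kernel, a bounded system, Gaussian noise, a fixed regularization constant, and independent inputs with a positive, light-tailed density on $\mathbb R^q$. The spacing $\rho$ imposed by the coherence test is small, and the step size is at most $\rho^{3q+12}$.

We prove that the expected regularized cost comes within $O(\rho^2)$ of its minimum over all dictionaries, with an explicit additional term under slow drift. In a stationary environment, we determine the mean density of the dictionary elements, up to constant factors, away from the optimal locations. For nondegenerate systems, the time-averaged mean dictionary size is of order $\rho^{-1/2}$ if $q=1$, of order $\log(1/\rho)$ if $q=2$, and bounded independently of $\rho$ if $q\ge3$. Without pruning, it is at least of order $\rho^{-q}$.

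## I. Introduction

Kernel adaptive filters identify a nonlinear system from a stream of inputs $u_n\in\mathbb R^q$ and desired outputs $d_n$. Given a kernel $\kappa$, they use a model

$$\psi_\alpha(u)=\sum_{\omega\in\mathcal D}\alpha(\omega)\,\kappa(u,\omega),\tag{1}$$

where the dictionary $\mathcal D$ is a finite set of centers taken from past inputs. Its size determines the memory and the cost of an iteration. A natural benchmark for a method that learns $\mathcal D$ is the minimum of

$$Q(\alpha)=\tfrac12E\{(d-\psi_\alpha(u))^2\}+\lambda\|\alpha\|_1\tag{2}$$

over the coefficients, the centers, and the number of centers. If $\alpha$ is viewed as a signed measure and $\|\alpha\|_1$ as its total variation, this is the Beurling lasso [1], [2].

Classical rules for building a dictionary, such as approximate linear dependence [3] and coherence [4], only insert elements. Yukawa [5] and Gao, Chen, Richard and Huang [6] used sparsity-promoting penalties to remove elements as well. The FOBOS-KLMS algorithm of [6] combines the coherence test, a least-mean-square (LMS) step, and the soft thresholding of forward-backward splitting [7]. Its simulations suggest that the dictionary adapts and stays small. Its stability theorem, however, concerns a coefficient vector of fixed dimension, as do the models in [8], [9]. Guarantees for evolving dictionaries are known for other algorithms, with a quadratic penalty. They bound the size by a covering number [10] or an effective dimension [11].

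Problem (2) has also been studied in optimization. Conditional gradient and exchange methods [2], [12], [13] find new centers by a nonconvex search over the whole domain. Particle methods move the centers, and their global guarantees use a dense initialization or a mean-field limit [14], [15]. The closest result is that of De Castro, Gadat and Marteau [16]. Their stochastic scheme moves particles, creates them where optimality is violated, and prunes them, using mini-batch estimates. It reaches excess cost $\varepsilon$ with about $\varepsilon^{-4(q+2)}$ samples. To our knowledge, the number of elements that survive in such stochastic schemes has not been determined.

This paper analyzes FOBOS-KLMS with the plain $\ell_1$ penalty, under assumptions A1–A4 below. These include independent inputs, a small coherence spacing $\rho$, and a small step size. Theorem 1 shows that the algorithm reaches excess cost $O(\varepsilon)$, with $\varepsilon=\rho^2$, although it never moves a center or searches for one. Theorem 2 describes where the centers lie. Theorem 3 gives the order of their time-averaged mean number, for a stationary and nondegenerate system:

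| Input dimension | Coherence test alone | With $\ell_1$ pruning |
|---|---|---|
| $q=1$ | $\Omega(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/4})$ |
| $q=2$ | $\Omega(\varepsilon^{-1})$ | $\Theta(\log(1/\varepsilon))$ |
| $q\ge3$ | $\Omega(\varepsilon^{-q/2})$ | $\Theta(1)$ |

Thus, from dimension three on, the mean cost per sample stays bounded as the accuracy improves.

## II. Behavior Analysis of FOBOS-KLMS with an Evolving Dictionary

### A. Algorithm and signal model

Let $\kappa(u,\omega)=\exp(-\|u-\omega\|^2/2\xi^2)$, and fix $\lambda>0$. A coherence threshold $\mu_0\in(0,1)$ corresponds to the spacing

$$\rho=\xi\sqrt{2\log(1/\mu_0)}.\tag{3}$$

At time $n$, the algorithm computes $e_n=d_n-\psi_{\alpha_{n-1}}(u_n)$. It inserts $u_n$, with coefficient zero, if no center lies at distance less than $\rho$ from $u_n$. It then updates every center by

$$\alpha_n(\omega)=\operatorname{soft}_{\eta\lambda}\big(\alpha_{n-1}(\omega)+\eta\,e_n\,\kappa(u_n,\omega)\big),\tag{4}$$

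where $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$. Centers with a zero coefficient are removed. The resulting dictionary $\mathcal D_n$ has $M_n$ elements, and $\alpha_n=0$ outside it.

We make the following assumptions, for some constant $A$.

- **A1.** $d_n=f_n(u_n)+z_n$, where $f_n$ is deterministic, measurable and bounded by $A$, and $z_n\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. All the $u_n$ and $z_n$ are mutually independent.
- **A2.** The density of $u_n$ satisfies $p_-(u)\le p_n(u)\le Ae^{-\|u\|/A}$, where $p_-$ is positive and continuous.
- **A3.** The initial filter is deterministic, with $\|\alpha_0\|_1\le A$. Its centers, if any, are $\rho$-separated and have norm at most $A$.
- **A4.** $\rho\le\rho_0$ and $0<\eta\le\rho^{3q+12}$, where $\rho_0$ is a sufficiently small constant.

Gaussian inputs with a nonsingular covariance satisfy A2. We say that the *drift* is at most $\nu$ on $[m,n]$ if

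$$\|f_{k+1}-f_k\|_\infty+\|p_{k+1}-p_k\|_{L^1}\le\nu,\qquad m\le k<n.$$

*Notation.* The positive constants $c$, $C$ and $\rho_0$ depend only on $q,\xi,\lambda,\sigma,A,p_-$. The values of $c$ and $C$ may change between occurrences. We write $x_-=(-x)_+$ and use the scales

$$r=\eta^{1/(3q+12)}\le\rho,\quad L=r^{-1/(4q+4)},\quad N=(3L/r)^q,\quad\tau=\lceil r^{-q-7}\rceil,\quad\delta=r^{q+9/2}.\tag{5}$$

Comparing powers of $r$ shows that, for any fixed $C$ and small enough $\rho_0$,

$$\begin{gathered}C\eta LN\tau\le\delta,\qquad C\delta\le\min(\tau^{-1/2},\rho^2),\qquad\delta^2\le\eta\tau\rho^4,\\ CNL^2\le\tau\rho^4,\qquad CL^3\rho^{-q-6}\le\tau,\qquad C\eta N^2\le\rho^4.\end{gathered}\tag{6}$$

An event is *negligible* if its probability is at most $e^{-cL}$. Since $L$ is a power of $1/\eta$, a union of $\eta^{-C}$ negligible events is negligible. A filter is *confined* if all its centers have norm at most $L$. By separation, a confined iterate has at most $N$ centers.

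### B. Analysis of the regularized mean square error

We first recall standard consequences of convexity. Fix the law of $(u,d)$, and let $\|\cdot\|_p$ be the $L^2$ norm under the input density. Define the residual correlation

$$g_\alpha(\omega)=E\{(d-\psi_\alpha(u))\,\kappa(u,\omega)\}.$$

For bounded $\|\alpha\|_1$, this function has uniformly bounded derivatives up to order two and tends uniformly to zero at infinity. Expanding the square gives, for any finite signed measures,

$$Q(\beta)-Q(\alpha)=\lambda\|\beta\|_1-\lambda\|\alpha\|_1-\int g_\alpha\,d(\beta-\alpha)+\tfrac12\|\psi_\beta-\psi_\alpha\|_p^2.\tag{7}$$

A minimizer $\alpha^*$ exists by weak-* compactness, and $\|\alpha^*\|_1\le Q(0)/\lambda$. Write $g^*=g_{\alpha^*}$. By (7), minimizers are characterized by $|g^*|\le\lambda$ and $\int g^*d\alpha^*=\lambda\|\alpha^*\|_1$.

Define the *slack* $\Delta=\lambda-|g^*|$ and the excess cost $\mathcal E(\alpha)=Q(\alpha)-Q(\alpha^*)$. Expanding around $\alpha^*$ yields

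$$\mathcal E(\alpha)\ge\int\Delta\,d|\alpha|+\tfrac12\|\psi_\alpha-\psi_{\alpha^*}\|_p^2.\tag{8}$$

Hence $g^*$ does not depend on the minimizer, and the Cauchy–Schwarz inequality gives

$$\|g_\alpha-g^*\|_{C^2}\le C\sqrt{\mathcal E(\alpha)}.\tag{9}$$

For a filter of the form (1), we measure the failure of the two optimality conditions by

$$v(\alpha)=(\|g_\alpha\|_\infty-\lambda)_+,\qquad K(\alpha)=\sum_\omega|\alpha(\omega)|\big(\lambda-\operatorname{sign}(\alpha(\omega))\,g_\alpha(\omega)\big)_+.$$

Taking $\beta=\alpha^*$ in (7) shows that

$$\mathcal E(\alpha)\le K(\alpha)+Cv(\alpha).\tag{10}$$

Below, $Q_n$ and $\mathcal E_n$ refer to the law of $(u_n,d_n)$.

### C. Stability

The first lemma requires no bound on the drift.

**Lemma 1.** *Under A1–A4, there is a constant $B_0$ such that, for every $n$:*

1. *$E\{M_n^4+\|\alpha_n\|_1^4\}\le CN^4$.*
2. *Outside a negligible event, $\alpha_n$ is confined.*
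3. *Outside a negligible event, $\|\alpha_k\|_1\le B_0$ for some $k$ with $n<k\le n+\lceil1/\eta\rceil$.*

*Proof.* We start with an energy inequality of the type used in [7], [17]. Let $V_n=\sum_\omega\alpha_n(\omega)^2$. Separation gives $\eta\sum_\omega\kappa(u_n,\omega)^2\le C\eta\rho^{-q}\le1/2$. The gradient step therefore increases $V_{n-1}$ by at most

$$2\eta e_n(d_n-e_n)+\eta e_n^2/2\le\eta(2d_n^2-e_n^2).$$

Thresholding removes at least $2\eta\lambda\|\alpha_n\|_1$, so

$$V_n+2\eta\lambda\|\alpha_n\|_1+\eta e_n^2\le V_{n-1}+2\eta d_n^2.\tag{11}$$

Put $b=A^2+\sigma^2+1$, $R_0=0$ and $R_n=(R_{n-1}+d_n^2-b)_+$. The variables $d_n^2-b$ are independent and uniformly subexponential, with mean at most $-1$. Hence $P(R_n>t)\le e^{-ct}$.

If $V_n\ge b^2/\lambda^2$, then (11) gives $V_n\le V_{n-1}+2\eta(d_n^2-b)$. By induction, $V_n\le C+2\eta R_n$. Now sum (11) over the $\lceil1/\eta\rceil$ instants after $n$. Outside a negligible event, $\eta R_n\le1$ and the average of $d_k^2$ over these instants is at most $b$. This proves claim 3.

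Next, let $F_a$ be the event that a center of norm greater than $L$ is inserted at time $n-a+1$ and survives through time $n$. Put $\bar\kappa_k=\sup_{\|\omega\|>L}\kappa(u_k,\omega)$. On $F_a$, with sums over these $a$ instants, (4) and (11) give

$$\lambda a<\sum|e_k|\bar\kappa_k\le\sum(\eta^2e_k^2+\eta^{-2}\bar\kappa_k^2)\le C\eta+2\eta^2\Big(R_{n-a}+\sum d_k^2\Big)+\eta^{-2}\sum\bar\kappa_k^2.$$

One possibility is that $R_{n-a}+\sum d_k^2\ge ca/\eta^2$, which has probability at most $Ce^{-ca/\eta^2}$. Otherwise, $\sum\bar\kappa_k^2\ge c\eta^2a$. We have $\bar\kappa_k\le e^{-cL^2}$ unless $\|u_k\|>L/2$. The second case therefore requires at least $j=\lceil c\eta^2a\rceil$ inputs of norm greater than $L/2$. Its probability is at most $(Cae^{-cL}/j)^j$. Consequently,

$$P(F_a)\le\exp\big(-cL(1+\eta^2a)\big).$$

Summing over $a$ proves claim 2. Since $M_n\le N+\sum_a1_{F_a}$, Minkowski's inequality gives $E\{M_n^4\}\le CN^4$. Claim 1 follows from $\|\alpha_n\|_1^2\le M_nV_n$. ∎

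### D. Transient behavior

A single iteration need not decrease the expected cost, because most insertions are useless. We shall show that a block of $\tau$ iterations does decrease it, unless the filter is already nearly optimal.

**Lemma 2.** *Assume A1–A4 and fix $B$, on which the constants may depend. Suppose that $\alpha_m$ is confined, $\|\alpha_m\|_1\le B$, and the drift is at most $\eta$ on $[m,m+\tau]$. Conditionally on the past, the following holds outside a negligible event. For $m\le n\le m+\tau$, the filter $\alpha_n$ is confined and $\|\alpha_n-\alpha_m\|_1\le\delta$. Moreover,*

$$Q_m(\alpha_{m+\tau})\le Q_m(\alpha_m)-c\eta\tau\Big[K^2+\rho^4(v/\rho^2)^{2+q/2}\Big]+C\eta\tau\rho^4,\tag{12}$$

*where $K$ and $v$ are evaluated at $\alpha_m$ under the law at time $m$.*

*Proof.* Relabel time so that $m=0$. Write $g=g_{\alpha_0}$ and $Q=Q_0$.

*1) Limiting the feedback.* Consider an auxiliary recursion in which $\psi_{\alpha_{n-1}}(u_n)-\psi_{\alpha_0}(u_n)$ is clipped to $[-\delta,\delta]$ when $e_n$ is computed. For this recursion, $|e_n-z_n|\le C$. The conditional mean of $e_n\kappa(u_n,\omega)$ is within $\delta+C\eta\tau\le2\delta$ of $g(\omega)$.

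Let $\mathcal H$ be the event that all inputs of the block have norm at most $L$ and that

$$\sum_{n\in I}|z_n|\le\sigma|I|+L\sqrt{|I|},\qquad\Big|\sum_{n\in I}\big(e_n\kappa(u_n,\omega)-g(\omega)\big)\Big|\le L\sqrt{|I|}\tag{13}$$

for every interval $I\subset[1,\tau]$ and every $\|\omega\|\le L$.

The complement of $\mathcal H$ is negligible. The bounds on the inputs and the noise follow from their tails. For the last bound, apply the sub-Gaussian tail inequality to the independent variables $(d_n-\psi_{\alpha_0}(u_n))\kappa(u_n,\omega)$, at deviation $L\sqrt{|I|}/2$. Take a union over the intervals and over a $1/\tau$-net of the ball. The net, the clipping and the drift add at most $(CL/\tau+2\delta)|I|\le L\sqrt{|I|}/2$.

On $\mathcal H$, each step changes at most $N$ coefficients, each by at most $C\eta L$. Thus $\|\alpha_n-\alpha_0\|_1\le\delta$ by (6). The clipping is then inactive, and the two recursions coincide. We work with the auxiliary one from now on.

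*2) The contribution of one center.* For a point $\omega$ and a sign $s$, define

$$x_n=(s\alpha_n(\omega)/\eta)_+,\qquad y_n=se_n\kappa(u_n,\omega)-\lambda,\qquad\gamma=sg(\omega)-\lambda.$$

Whatever insertions, removals or sign changes occur,

$$x_n\le(x_{n-1}+y_n)_+,\quad\text{with equality if }x_{n-1}>0.\tag{14}$$

This compares $x_n$ with Lindley's recursion for a queue [18].

Assume that $\mathcal H$ holds. If $\gamma>0$, every sum of $a$ consecutive $y_n$ is at least $\gamma a-L\sqrt a\ge-L^2/(4\gamma)$. Following $x_n$ until it first vanishes gives

$$x_n\ge x_0-L^2/(4\gamma),\qquad0\le n\le\tau.\tag{15}$$

If $\gamma<0$, every such sum is at most $-|\gamma|a/2+L^2/(2|\gamma|)$. Iterating (14) then gives

$$x_\tau\le(x_0-|\gamma|\tau/2)_++L^2/(2|\gamma|).$$

In all cases, the *gain* of the pair $(\omega,s)$ satisfies

$$\Gamma:=\gamma(x_\tau-x_0)+L^2\ \ge\ \gamma_-\min(x_0,\gamma_-\tau/2)\ \ge0.\tag{16}$$

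At most $2N$ pairs have $x_0>0$ or $x_\tau>0$. Summing over these pairs in (7), and using (6), we obtain

$$Q(\alpha_\tau)-Q(\alpha_0)\le-\eta\sum\Gamma+2\eta NL^2+\delta^2/2\le-\eta\sum\Gamma+C\eta\tau\rho^4.\tag{17}$$

It remains to bound $\sum\Gamma$ from below in two ways.

*3) Gain from shrinking coefficients.* For $\theta\in[0,1]$, (16) implies $\Gamma\ge\theta\gamma_-x_0-\theta^2x_0^2/(2\tau)$. We also have $\eta\sum\gamma_-x_0=K$ and $\eta^2\sum x_0^2\le B^2$. The choice $\theta=\eta\tau K/B^2\le1$ gives

$$\sum\Gamma\ge\tau K^2/(2B^2).\tag{18}$$

*4) Gain from exploration.* Let $H$ bound the Hessian of $g$. If $v<4H\rho^2$, then (17) and (18) already prove (12).

Otherwise, assume by symmetry that $\max g=\lambda+v$. The gradient vanishes at a maximizer, so $g\ge\lambda+v/2$ on a ball of radius $\sqrt{v/H}$. This ball lies in a fixed compact set. It contains at least $c(v/\rho^2)^{q/2}$ disjoint open balls of radius $2\rho$. Fix one of them, $\mathcal B$. We claim that, outside a negligible event, some pair with center in $\mathcal B$ has gain at least $cv^2\tau$.

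Put $t_0=\lceil\tau/4\rceil$. Suppose first that a coefficient in $\mathcal B$ is negative throughout $[0,t_0]$. Its pair has $\gamma\le-2\lambda-v/2$. By (13) and (14), $x_0\ge|\gamma|t_0-L\sqrt{t_0}\ge|\gamma|\tau/8$. The claim follows from (16).

Suppose now that there is no such coefficient. Call an instant *clean* if no coefficient in $\mathcal B$ is negative. Define

$$\bar y_n=\sup_{\omega\in\mathcal B}\{-e_n\kappa(u_n,\omega)\}-\lambda,\qquad Y_0=0,\qquad Y_n=(Y_{n-1}+\bar y_n)_+.$$

By (14), $Y_n$ dominates $(\alpha_n(\omega)/\eta)_-$ for all $\omega\in\mathcal B$ and $n\ge t_0$. Comparing with the midpoint of $\mathcal B$ in (13) gives

$$\sum_{n\in I}\bar y_n\le(-2\lambda+C\rho)|I|+2L\sqrt{|I|}.$$

On $\mathcal H$, a clean instant therefore occurs at least once every $CL^2$ steps after $t_0$.

Start a *trial* at the first clean instant $t\ge t_0$. The trial fails at time $t+1$ unless $u_{t+1}$ is within $\rho$ of the midpoint of $\mathcal B$ and $z_{t+1}$ exceeds a sufficiently large constant. These two conditions hold with conditional probability at least $c\rho^q$.

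When they hold, either $u_{t+1}$ is inserted, or it is blocked by a center in $\mathcal B$. Such a center has a positive coefficient and kernel value at least $\mu_0\ge1/2$. In both cases we can select a center in $\mathcal B$ with $s=+1$ and $x_{t+1}\ge1$. The trial fails if this $x_n$ later vanishes within the block. After a failure, start a new trial at the next clean instant.

The increments $y_n$ of the selected center are conditionally sub-Gaussian, with conditional mean at least $v/2-2\delta\ge c\rho^2$. Thus $\exp(-\theta\sum y_n)$ is a supermartingale when $\theta$ is a small constant times $\rho^2$. By the maximal inequality, the partial sums stay above $-1$ with probability at least $1-e^{-\theta}$. Each trial therefore succeeds with conditional probability at least $c\rho^{q+2}$. The event that $J=\lceil L\rho^{-q-2}\rceil$ trials fail is negligible.

On $\mathcal H$, a failed trial lasts at most $CL^2\rho^{-4}$ steps, because longer sums of its increments are positive by (13). By (6), $J$ trials and their waiting times take less than $\tau/8$ steps. Outside a negligible event, some coefficient in $\mathcal B$ is therefore positive throughout an interval $[t,\tau]$ with $t\le\tau/2$. Equations (13)–(15) give

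$$x_\tau-x_0\ge-\frac{L^2}{4\gamma}+\frac{\gamma(\tau-t)}2-\frac{L^2}{2\gamma}.$$

Hence $\Gamma\ge\gamma^2\tau/4\ge v^2\tau/16$, which proves the claim.

A union bound over the disjoint balls gives $\sum\Gamma\ge c\tau v^2(v/\rho^2)^{q/2}$. Averaging this with (18) and substituting in (17) proves (12). ∎

### E. Global convergence and tracking

**Theorem 1.** *Assume A1–A4. Let $m\ge1$ and $n-m\ge3/\eta$. Suppose that the drift on $[m,n]$ is at most $\nu\le c_0\eta$, where $c_0$ is a small constant. Then, outside a negligible event,*

$$Q_n(\alpha_n)-\min_\alpha Q_n(\alpha)\le C\left(\rho^2+\frac1{\eta(n-m)}+\sqrt{\nu/\eta}\right),\tag{19}$$

*where the minimum is over all finite signed measures. The same bound holds in expectation.*

No restriction is placed on the drift before time $m$. The theorem thus covers recovery from abrupt changes.

*Proof.* Increasing $m$ if necessary, we may assume $n-m\le\lceil3/(\eta\rho^2)\rceil$. We may also freeze the law of the data after time $n$. Let $m'$ be the first time after $m$ at which the filter is confined and has norm at most $B_0$. By Lemma 1, $m'\le m+\lceil1/\eta\rceil$ outside a negligible event.

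Let $\bar Q$ bound all the costs $Q_k$ on $\{\|\alpha\|_1\le B_0\}$, and put $B=(2\bar Q+1)/\lambda$. Every filter with excess cost at most $\bar Q+1$ has norm at most $B$.

Apply Lemma 2 to consecutive blocks starting at the stopping time $m'$. Let $w_j$ be the excess cost after $j$ blocks, and put $\epsilon=\rho^2+\sqrt{\nu/\eta}$. Over a block, the drift changes the cost of a filter of bounded norm, and the minimum cost, by at most $C\nu\tau$. Since $v^2\le\rho^4+\rho^4(v/\rho^2)^{2+q/2}$, equations (10) and (12) give

$$w_{j+1}\le w_j-c\eta\tau w_j^2+C\eta\tau\epsilon^2.$$

Choose $C'$ large. If $w_j\ge C'\epsilon$, then $w_{j+1}\le w_j-c\eta\tau w_j^2/2$, so $1/w_j$ increases by at least $c\eta\tau/2$. If $w_j<C'\epsilon$, then $w_{j+1}\le2C'\epsilon$.

For small $\rho_0$ and $c_0$, it follows that $w_j\le\bar Q+1$ throughout, so Lemma 2 applies to every block. It also follows that $w_j\le2C'\epsilon+C/(\eta\tau j)$. There are at least $(n-m)/(4\tau)$ complete blocks, and the last incomplete block adds at most $C(\delta+\nu\tau)\le C\rho^2$.

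The union of the exceptional events is negligible, which proves (19). By Lemma 1 and the Cauchy–Schwarz inequality, this union contributes at most $CN^2e^{-cL}\le\rho^2$ to the expectation. ∎

## III. Steady-State Behavior of the Dictionary

We now assume that $f_n=f$ and $p_n=p$. The constants, including $\rho_0$, may also depend on $f$ and $p$. Fix any $T\ge\eta^{-3}$ and define

$$\langle X_n\rangle=\frac1T\sum_{n=0}^{T-1}E\{X_n\},\qquad\overline M(S)=\big\langle\#(\mathcal D_n\cap S)\big\rangle.$$

All bounds are uniform in $T$, so they persist as $T\to\infty$.

Write $g_n=g_{\alpha_n}$, $v_n=v(\alpha_n)$ and $n_0=1+\lceil3/(\eta\rho^2)\rceil$. For $n\ge n_0$, let $\mathcal G_n$ be the event that $\alpha_n$ is confined and $\mathcal E(\alpha_n)\le C\rho^2$. Its complement is negligible by Lemma 1 and Theorem 1. For $n<n_0$, let $\mathcal G_n$ be empty.

On $\mathcal G_n$, we have $\|\alpha_n\|_1\le B$, and (9) gives $\|g_n-g^*\|_{C^2}\le C_1\rho$ for a constant $C_1$. Lemma 1 and (6) also give

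$$\rho^{-2}\big\langle(1+M_n)(1+\|\alpha_n\|_1)1_{\mathcal G_n^c}\big\rangle\le C\rho^{-2}N^2(n_0/T+e^{-cL})\le C\eta.\tag{20}$$

### A. Balance between insertions and removals

The next lemma plays the role of Little's law for queues [19]. The difficulty is that a coefficient can jump across zero without being removed.

**Lemma 3.** *For every measurable $h$ with $0\le h\le\rho^{-2}$,*

$$\Big\langle1_{\mathcal G_n}\sum_{\omega\in\mathcal D_n}h(\omega)\big(\lambda-|g_n(\omega)|\big)\Big\rangle\le C\int hp+C\eta.\tag{21}$$

*Proof.* Take $\omega\in\mathcal D_n$, with a coefficient of sign $s$. Put $x=|\alpha_n(\omega)|/\eta$, $k=\kappa(u_{n+1},\omega)$ and $y=se_{n+1}k-\lambda$. Define $W$ by

$$|\alpha_{n+1}(\omega)|/\eta=x+y+W.$$

Work on $\mathcal G_n$, and condition on the past and on $u_{n+1}$. Then $Z=sz_{n+1}$ is Gaussian, and

$$x+y+2\lambda=k(Z-t),\qquad t=-s(e_{n+1}-z_{n+1})-(x+\lambda)/k\le C,$$

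where $t$ is fixed by the conditioning. There are three cases:

- If $Z>t+2\lambda/k$, the sign is kept and $W=0$.
- If $t\le Z\le t+2\lambda/k$, the center is removed and $W\le2\lambda$.
- If $Z<t$, the sign changes and $W=2\lambda+2k(t-Z)$.

Uniformly over $t$ bounded above,

$$E\{(1+t-Z)1_{Z<t}\}\le C\,P(t\le Z\le t+2\lambda).$$

Indeed, let $\varphi$ be the density of $Z$. For $t\le-2\lambda$, the left side is at most $C\varphi(t)$, and the probability is at least $2\lambda\varphi(t)$. The remaining values of $t$ form a compact interval. Since $k\le1$, the conditional mean of $W$ is thus at most $C$ times the conditional probability that $\omega$ is removed.

Every removal corresponds to a distinct insertion or initial center. The expected sum of the terms $1_{\mathcal G_n}hW$, over all centers and all $n<T$, is therefore at most $C(T\int hp+N\rho^{-2})$.

Now sum the expected increments of $X_n=\sum_\omega h(\omega)|\alpha_n(\omega)|/\eta$. The conditional mean of $y$ is at most $|g_n(\omega)|-\lambda$. On $\mathcal G_n$, the new center contributes at most $C\int hp$ in conditional mean. The increments outside $\mathcal G_n$ are controlled by (20). Since $X_T\ge0$ and $X_0/T\le C\eta$, we obtain (21). ∎

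### B. Statistics of the dictionary elements

**Theorem 2.** *Assume A1–A4 and a stationary environment. There is a constant $C_0$ such that, for all $T\ge\eta^{-3}$ and every Borel set $S\subset\{\Delta\ge C_0\rho\}$,*

$$c\int_S\frac{p(\omega)}{\Delta(\omega)}\,d\omega-C\eta\ \le\ \overline M(S)\ \le\ C\int_S\frac{p(\omega)}{\Delta(\omega)}\,d\omega+C\eta.\tag{22}$$

In this region, the learned dictionary follows the input density divided by the slack, up to constant factors.

*Proof.* If $S\subset\{\Delta\ge2C_1\rho\}$, then $\lambda-|g_n|\ge\Delta/2$ on $S$ whenever $\mathcal G_n$ holds. Lemma 3 with $h=1_S/\Delta$ gives the upper bound.

For the lower bound, we first check that insertions are rarely blocked. Let $\Delta(\omega)\ge C_0\rho$, and let $\mathcal B_\omega$ be the open ball of radius $\rho$ around $\omega$. Since $\Delta$ is Lipschitz, $\Delta\ge C_0\rho/2$ on this ball when $C_0$ is large. The upper bound then gives

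$$\overline M(\mathcal B_\omega)\le C\rho^{q-1}/C_0+C\eta\le1/4.$$

As $\langle1_{\mathcal G_n}\rangle\ge3/4$, we have $\langle1_{\mathcal G_n}1_{\mathcal D_n\cap\mathcal B_\omega=\emptyset}\rangle\ge1/2$.

Let $s(\omega)$ be the sign of $g^*(\omega)$, taken as $+1$ at zeros, and set

$$X_n=\sum_{\omega\in\mathcal D_n\cap S}\frac{(s(\omega)\alpha_n(\omega))_+}{\eta\,\Delta(\omega)}.$$

On $\mathcal G_n$, (14) shows that each positive term has conditional mean increment at least $(sg_n-\lambda)/\Delta\ge-2$. A zero term cannot decrease. A center inserted at $\omega\in S$ contributes $(se_{n+1}-\lambda)_+/\Delta(\omega)$, whose mean over the Gaussian noise is at least $c/\Delta(\omega)$. Averaging over time and using (20),

$$\frac{E\{X_T\}}T\ge-2\overline M(S)+c\int_S\frac p\Delta-C\eta.$$

By Lemma 1, the left side is at most $C\eta$. ∎

### C. Size of the dictionary

Let $\mathcal Z=\{\Delta=0\}$. By (8), this set supports every minimizer. We assume that

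$$\sup_\omega|E\{d\,\kappa(u,\omega)\}|>\lambda,\tag{23}$$

which means that the optimal filter is not zero. We call the system *nondegenerate* if (23) holds, $\mathcal Z$ is finite, and the Hessian of $g^*$ is nonsingular at each point of $\mathcal Z$. This is the usual curvature condition for the Beurling lasso [13], [20]. Section III-D checks that it is typical.

**Theorem 3.** *Assume A1–A4, a stationary environment, and a nondegenerate system. For all $T\ge\eta^{-3}$,*

$$c\,\Phi_q(\rho)\le\frac1T\sum_{n=0}^{T-1}E\{M_n\}\le C\,\Phi_q(\rho),\qquad\Phi_q(\rho)=\begin{cases}\rho^{-1/2},&q=1,\\ \log(1/\rho),&q=2,\\ 1,&q\ge3.\end{cases}\tag{24}$$

*Proof.* Put $\zeta(\omega)=\min(1,\operatorname{dist}(\omega,\mathcal Z))$. Nondegeneracy gives $c\zeta^2\le\Delta\le C\zeta^2$. The integral of $p/\Delta$ over $\{\Delta\ge C_0\rho\}$ thus has the same order as

$$1+\int_{\sqrt\rho}^1t^{q-3}\,dt,$$

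which is of order $\Phi_q(\rho)$. Theorem 2 gives the lower bound in every dimension.

If $q=1$, the remaining set $\{\Delta<C_0\rho\}$ is covered by $\#\mathcal Z$ intervals of length $C\sqrt\rho$. It holds at most $C\rho^{-1/2}$ separated centers. This proves the upper bound for $q=1$.

For $q\ge2$, packing alone is insufficient, and we need the full exploration term in (12). For $n\ge n_0$, apply Lemma 2 on $\mathcal G_n$ and use Lemma 1 on the exceptional events. This gives

$$E\{Q(\alpha_{n+\tau})\}\le E\{Q(\alpha_n)\}-c\eta\tau\rho^4E\big\{1_{\mathcal G_n}(v_n/\rho^2)^{2+q/2}\big\}+C\eta\tau\rho^4.$$

Sum over $n_0\le n<T$. The cost differences telescope to at most $C\tau$, by Theorem 1. Hence

$$\big\langle1_{\mathcal G_n}(v_n/\rho^2)^{2+q/2}\big\rangle\le C+\frac C{\eta\rho^4T}\le C.\tag{25}$$

Take $\omega^*\in\mathcal Z$ and $s=\operatorname{sign}g^*(\omega^*)$. On $\mathcal G_n$, the function $sg_n$ is positive and uniformly strongly concave on a fixed ball around $\omega^*$. At $\omega^*$, its value is at most $\lambda+v_n$ and its gradient has norm at most $C\rho$. On this ball, Taylor's formula gives $|g_n|\le\lambda+v_n+C\rho\zeta-c\zeta^2$. Outside these balls, $\lambda-|g_n|\ge c$. Therefore, everywhere,

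$$\lambda-|g_n|\ge c(\zeta^2+\rho^2)-C(v_n+\rho^2).$$

Choose $h=1/(\zeta^2+\rho^2)$ in Lemma 3. Each center contributes at least a positive constant to the sum in (21), unless $\zeta^2\le C(v_n+\rho^2)$. Since $v_n\le C_1\rho$, the exceptional centers lie in small balls around $\mathcal Z$. By separation, there are at most $C(1+v_n/\rho^2)^{q/2}$ of them. Each contributes at least $-C(1+v_n/\rho^2)$. On $\mathcal G_n$, we thus have

$$\sum_{\omega\in\mathcal D_n}h(\omega)(\lambda-|g_n(\omega)|)\ge cM_n-C(1+v_n/\rho^2)^{1+q/2}.$$

Combining this with (20), (21) and (25) gives

$$\langle M_n\rangle\le C+C\int\frac{p(\omega)}{\zeta(\omega)^2+\rho^2}\,d\omega.$$

The integral is $O(\log(1/\rho))$ for $q=2$ and is bounded for $q\ge3$. ∎

### D. Nondegenerate systems are typical

For completeness, we verify by a perturbation argument that the hypothesis of Theorem 3 is mild.

**Lemma 4.** *Fix $p$ and $\lambda$. Among bounded systems $f$ satisfying (23), the nondegenerate ones form an open and dense set for the uniform norm.*

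*Proof.* A minimizer for a system close to $f$ has small excess cost for $f$. By (9), $g^*$ therefore depends continuously on $f$ in the $C^2$ norm. After a small perturbation of a nondegenerate system, $|g^*|$ can reach $\lambda$ only in finitely many balls on which it is strongly concave. This proves openness.

For density, let $\mathcal Z_\pm=\{g^*=\pm\lambda\}$. These are disjoint compact sets in the interior of a closed ball $U$. Discretize $\alpha^*$ into a measure $\alpha'$ on distinct points $\omega_1,\dots,\omega_k\in\mathcal Z$, with matching signs, so that $\psi_{\alpha'}$ is uniformly close to $\psi_{\alpha^*}$. Choose a smooth function $\chi$ equal to $\mp\prod_j\|\omega-\omega_j\|^2$ near $\mathcal Z_\pm$.

The functions $\chi_\phi(\omega)=E\{\phi(u)\kappa(u,\omega)\}$, with $\phi$ bounded, are dense in $C^2(U)$. Indeed, a continuous linear form that annihilates them is a compactly supported distribution whose convolution with a Gaussian is zero. The Fourier transform shows that it vanishes.

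A dense subspace is also dense in every closed affine subspace of finite codimension. We can thus choose $\chi_\phi$ close to $\chi$, with value and gradient zero at every $\omega_j$.

For the system $f-\psi_{\alpha^*}+\psi_{\alpha'}+t\phi$, the residual correlation of $\alpha'$ is $g^*+t\chi_\phi$. For small $t>0$, its modulus is below $\lambda$ except at the $\omega_j$. At these points it equals $\lambda\operatorname{sign}\alpha'(\omega_j)$ and has a definite Hessian. Hence $\alpha'$ is optimal, and the perturbed system is nondegenerate. ∎

### E. Discussion

*1) The critical dimension.* Theorem 2 can be read as follows: centers arrive near $\omega$ at a rate of order $p(\omega)$ and stay for a time of order $1/\Delta(\omega)$. The slack vanishes quadratically on $\mathcal Z$, and $\|\omega\|^{-2}$ is locally integrable exactly when $q\ge3$. A similar integrability criterion governs condensation in Kingman's model of selection and mutation [21].

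*2) The effect of pruning.* If centers are never removed, they eventually form a $2\rho$-net of the unit ball. Their number is then at least $c\rho^{-q}$.

Drawing the dictionary from the input distribution does no better. For a nondegenerate system and small $\varepsilon$, (8) shows that a filter with excess cost at most $\varepsilon$ has $\|\alpha\|_1\ge\|\psi_\alpha\|_p\ge c$. By (8) again, it has a center in $\{\Delta\le C\varepsilon\}$. This set has input probability $O(\varepsilon^{q/2})$. An independently drawn dictionary therefore needs $\Omega(\varepsilon^{-q/2})$ elements to succeed with probability $1/2$.

*3) Number of samples.* In a stationary environment, take $\rho^2$ of order $\varepsilon$ and $\eta=\rho^{3q+12}$. Theorem 1 then gives excess cost $\varepsilon$ after $O(\varepsilon^{-(3q+14)/2})$ samples. For every $q$, this exponent is smaller than the exponent $4(q+2)$ of [16], although that work treats more general features under a different sampling model. The preceding argument shows that, for a nondegenerate system, any filter whose centers are past inputs needs $\Omega(\varepsilon^{-q/2})$ samples. We do not close the gap between these two bounds.

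*4) Limitations.* The results are asymptotic in $\rho$, and their constants depend on the dimension and on $\lambda$. Condition A4 is much more restrictive than the usual stability condition for a fixed dictionary. Theorem 3 concerns the mean size and does not bound the peak size during a transient. Dependent inputs and the reweighted penalty of [6] are not covered.

## IV. Conclusion

We analyzed Gaussian FOBOS-KLMS together with the dictionary that it builds, for independent inputs, a small coherence spacing and a small step size. In this regime, insertion and soft thresholding bring the regularized cost within $O(1-\mu_0)$ of its minimum over all dictionaries, and track that minimum under slow drift. For stationary nondegenerate systems, the mean order of the filter has a critical dimension equal to two. Above it, the mean order remains bounded as the excess cost tends to zero.

## References

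[1] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, 2012.

[2] K. Bredies and H. K. Pikkarainen, "Inverse problems in spaces of measures," *ESAIM Control Optim. Calc. Var.*, 2013.

[3] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, 2004.

[4] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, 2009.

[5] M. Yukawa, "Multikernel adaptive filtering," *IEEE Trans. Signal Process.*, 2012.

[6] W. Gao, J. Chen, C. Richard, and J. Huang, "Online dictionary learning for kernel LMS. Analysis and forward-backward splitting algorithm," arXiv:1306.5310, 2013.

[7] J. Duchi and Y. Singer, "Efficient online and batch learning using forward backward splitting," *J. Mach. Learn. Res.*, 2009.

[8] W. D. Parreira, J. C. M. Bermudez, C. Richard, and J.-Y. Tourneret, "Stochastic behavior analysis of the Gaussian kernel least-mean-square algorithm," *IEEE Trans. Signal Process.*, 2012.

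[9] J. Chen, W. Gao, C. Richard, and J. C. M. Bermudez, "Convergence analysis of kernel LMS algorithm with pre-tuned dictionary," *Proc. IEEE ICASSP*, 2014.

[10] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," arXiv:1612.04111.

[11] D. Calandriello, A. Lazaric, and M. Valko, "Pack only the essentials: Adaptive dictionary learning for kernel ridge regression," arXiv:2604.22386.

[12] Q. Denoyelle, V. Duval, G. Peyré, and E. Soubies, "The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy," *Inverse Problems*, 2020.

[13] A. Flinth, F. de Gournay, and P. Weiss, "On the linear convergence rates of exchange and continuous methods for total variation minimization," arXiv:1906.09919.

[14] L. Chizat, "Sparse optimization on measures with over-parameterized gradient descent," arXiv:1907.10300.

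[15] G. Rotskoff, S. Jelassi, J. Bruna, and E. Vanden-Eijnden, "Global convergence of neuron birth-death dynamics," arXiv:1902.01843.

[16] Y. De Castro, S. Gadat, and C. Marteau, "Fast Spawn&Prune (FS&P): Global convergence of stochastic conic particle gradient descent via birth/death process," arXiv:2605.19784, 2026.

[17] J. Langford, L. Li, and T. Zhang, "Sparse online learning via truncated gradient," *J. Mach. Learn. Res.*, 2009.

[18] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, 1952.

[19] J. D. C. Little, "A proof for the queuing formula: $L=\lambda W$," *Oper. Res.*, 1961.

[20] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, 2015.

[21] J. F. C. Kingman, "A simple model for the balance between selection and mutation," *J. Appl. Probab.*, 1978.
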